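# Root-Exponential Scaling Laws for Correlated Mini-Batches in Sketched Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-pass mini-batch SGD differs from full-batch gradient descent (GD) by a sampling fluctuation. For independent batches in sketched linear regression with spectrum $j^{-a}$, Chen, Zhou and Zhou (2026) characterized this fluctuation and minimized it over batch sizes. With a budget of $K$ passes over $N$ samples, their optimum decays no faster than $1/K$. We ask how small the fluctuation can be when the overlaps between batches are designed along with their sizes. Relative to the variance of GD, the answer is
$$\exp\!\big(-2\pi\sqrt{K/a}+O(\log K)\big)$$
for all $K$ up to a constant multiple of $\log^2N$. The lower bound covers every data-independent batch sequence that gives each sample at most a small constant total weight. The upper bound is attained by reading the data cyclically with explicit batch sizes. Random reshuffling cannot improve on $K^{-3}$, whatever its batch sizes.

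## 1 Introduction

Scaling laws predict how test error responds to model size, data and compute (Kaplan et al., 2020). When data are scarce, additional compute goes into repeated passes (Muennighoff et al., 2023), and one wants to know what each further pass buys. Sketched linear regression with a power-law spectrum allows a rigorous answer (Lin et al., 2024, 2025). There, multi-pass SGD is compared with full-batch GD on the same data and stepsizes. The mean squared gap between their predictions is the *fluctuation*.

Chen et al. (2026) determined how this gap depends on the batch sizes $B_t$ under warmup–stable–decay (WSD) stepsizes. Their batches are independent across steps, so each step contributes separately, in proportion to an influence weight $\kappa_t$. The best allocation is then $B_t\propto\sqrt{\kappa_t}$. Even with it, $KN$ gradient evaluations leave a fluctuation of order at least $1/K$ times the variance of GD.

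Independence, however, is a design choice. A sample that is overweighted at one step can be underweighted at another, and the two errors can cancel. This suggests the following question.

> How closely can $K$ passes of plain mini-batch SGD reproduce full-batch GD, if we choose how the batches overlap as well as how large they are?

We determine the answer up to a factor $K^2$. Our contributions are as follows.

- **An overlap formula.** The weights $\kappa_t$ are the diagonal of a two-time kernel. Paired with the overlaps between batches, this kernel gives the fluctuation up to a polynomially small error; see Proposition 3.1.
- **A root-exponential lower bound.** Every admissible batch sequence has relative fluctuation at least a constant times $e^{-2\pi\sqrt{K/a}}$; see Theorem 3.1.
- **A matching cyclic schedule.** A fixed cyclic order with tapered batch sizes attains this exponent, including its constant; see Theorem 3.2. Relative fluctuation $\eta$ therefore costs about $\frac{a}{4\pi^2}\log^2(1/\eta)$ passes; see Corollary 3.1.

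**Notation.** Positive constants $c,C$ may change between occurrences and depend only on the fixed parameters of Assumptions 1 and 2. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide such constants and no logarithms. We write $\|v\|_\Sigma^2=v^\top\Sigma v$ and take $N$ sufficiently large throughout.

## 2 Preliminaries

**Problem setup.** We use the model of Chen et al. (2026). An input $\mathbf x$ with covariance $H$ is observed through $z=S\mathbf x\in\mathbb R^M$, where $S$ has independent $\mathcal N(0,1/M)$ entries. Its label is $y=\langle\mathbf x,w^*\rangle+\varepsilon$. The risk $R_M(u)=\mathbb E(z^\top u-y)^2$ is minimized at
$$u^*=\Sigma^{-1}SHw^*,\qquad \Sigma=SHS^\top .$$
Let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of $\Sigma$. We observe $N$ independent pairs $(z_i,y_i)$. All expectations are conditional on $S$.

**Optimization procedures.** Fix stepsizes $\gamma_1,\dots,\gamma_L$ and put
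$$A=\sum_{t=1}^L\gamma_t,\qquad r_t=\frac1A\sum_{s>t}\gamma_s,\qquad p_t(\mu)=\prod_{s>t}(1-\gamma_s\mu).$$
Thus $r_t$ is the fraction of the total stepsize that remains after step $t$.

**1. Multi-pass batch SGD.** A *design* is a sequence of nonempty sets $I_1,\dots,I_L\subseteq[N]$, with sizes $B_t=|I_t|$. It may be random and may depend on $S$, but given $S$ it is independent of $w^*$ and the data. Starting from $u_0=0$,
$$u_t=u_{t-1}-\sum_{i=1}^Nw_{t,i}\,z_i(z_i^\top u_{t-1}-y_i),\qquad w_{t,i}=\frac{\gamma_t}{B_t}\mathbf 1\{i\in I_t\}.$$
The *load* of sample $i$ is $W_i=\sum_tw_{t,i}$. The loads average to $A/N$, and we write $W=\max_iW_i$.

**2. Full-batch GD.** The choice $I_t=[N]$ gives the iterates $\theta_t$. We study
$$\mathrm{Fluc}=\mathbb E\|u_L-\theta_L\|_\Sigma^2$$
in units of $\mathcal V=A^{1/a}/N$, which is the order of the variance of GD.

**3. Tapered cyclic SGD.** For an integer $K\ge2$, set $n=K-1$ and $Y=2\pi\sqrt n$, and define
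$$g(s)=\Big(e^{\frac\pi2\sqrt{s/a}}-1\Big)^{4a},\qquad \epsilon=\frac{Y}{g(n)},\qquad \varrho(s)=\frac{1-e^{-\epsilon g(s)}}{1-e^{-Y}}.$$
The function $\varrho$ maps $[0,n]$ increasingly onto $[0,1]$. Read the samples in the order $1,\dots,N,1,\dots,N,\dots$ and cut this list into consecutive batches of sizes
$$\boxed{B_t=\big\lceil N\big(\varrho^{-1}(r_{t-1})-\varrho^{-1}(r_t)\big)\big\rceil .}\tag{1}$$
Up to rounding, a fraction $\varrho(s)$ of the total stepsize remains when $s$ passes remain.

## 3 Main Results

**Assumption 1 (Data).** We have $\mathbf x\sim\mathcal N(0,H)$, where $H=\operatorname{diag}(\lambda_j)$, $\lambda_j=j^{-a}$ and $a>1$. The noise has mean zero and variance $\sigma^2>0$, and $\mathbf x,\varepsilon,w^*,S$ are independent. The target satisfies $\mathbb E[w_i^*w_j^*]=0$ for $i\ne j$ and $\mathbb E[\lambda_j(w_j^*)^2]\lesssim j^{-b}$ for some $b\ge a$.

**Assumption 2 (Horizon).** For a fixed $\delta>0$ and a sufficiently small constant $c_0>0$,
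$$0<\gamma_t\le\frac{c_0}{\log N},\qquad A\ge N^\delta,\qquad L\le N^{1-\delta},\qquad M\ge N^\delta A^{1/a}.$$

**Definition.** A design is *admissible with budget $K$* if $\sum_tB_t\le KN$ and $W\le c_0$ almost surely.

**Interpretation.** Assumption 2 is the multi-pass regime of Chen et al. (2026) with polynomial slack. It permits WSD and any other shape of schedule. The load condition is mild, since the average load is at most $N^{-\delta}$. It holds for arbitrary batch sizes whenever no sample is used more than $\log N$ times.

All results below hold under Assumptions 1 and 2, on one event of probability at least $1-\exp(-N^c)$ over $S$.

Define the two-time influence kernel and the overlap functional by
$$\kappa_{s,t}=\gamma_s\gamma_t\sum_{j=1}^M\mu_j^2p_s(\mu_j)p_t(\mu_j),\qquad Q=\sum_{s,t=1}^L\kappa_{s,t}\left(\frac{|I_s\cap I_t|}{B_sB_t}-\frac1N\right).$$
Put $\bar\sigma^2=\mathbb ER_M(u^*)\asymp1$, and let $\mathrm{Ex}=\mathbb ER_M(\theta_L)-\bar\sigma^2$ be the excess risk of GD.

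**Proposition 3.1 (Overlap formula).** We have $\mathrm{Ex}\gtrsim\mathcal V$. Every deterministic design with $W\le(A/N)\log^3N$ satisfies
$$\mathrm{Fluc}=\bar\sigma^2Q+O(N^{-c})(Q+\mathcal V),$$
$$\mathbb ER_M(u_L)-\mathbb ER_M(\theta_L)=\bar\sigma^2Q+O(N^{-c})(Q+\mathrm{Ex}).$$

The diagonal entry $\kappa_{t,t}$ is the weight $\kappa_t$ of Chen et al. For independent uniform batches, the off-diagonal terms of $Q$ have mean zero. This leaves $\mathbb EQ=\frac{N-1}{N}\sum_t\rho_t\kappa_t$, with their factor $\rho_t=\frac{N-B_t}{B_t(N-1)}$. The next two theorems determine how much of the diagonal the other terms can cancel. In both, $c_1>0$ is a sufficiently small constant.

**Theorem 3.1 (Lower bound for all admissible designs).** Let $1\le K\le c_1\log^2N$. Every admissible design with budget $K$ satisfies
$$\mathrm{Fluc}\gtrsim e^{-2\pi\sqrt{K/a}}\;\frac{A^{1/a}}N .$$

**Theorem 3.2 (Scaling law for tapered cyclic SGD).** Let $2\le K\le c_1\log^2N$ be an integer. The design (1) is admissible with budget $K$ and satisfies
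$$\mathrm{Fluc}\lesssim K^2e^{-2\pi\sqrt{K/a}}\;\frac{A^{1/a}}N .$$

**Interpretation.** The optimal rate depends on the stepsizes only through their sum, and the design needs no spectral information beyond $a$. At the top of the range of $K$, the fluctuation is $N^{-c}\mathcal V$. So $O(\log^2N)$ passes reach an accuracy for which independent batches need polynomially many.

**Proposition 3.2 (Independent batches and reshuffling).**

1. If $\sum_tB_t\le KN$ and $K\le\log^2N$, then $\sum_t\rho_t\kappa_t\gtrsim\mathcal V/K$.
2. Split the steps into $K$ consecutive epochs. In each epoch, independently, let the batches form a uniformly random partition of $[N]$ with arbitrary prescribed sizes. For fixed $K$ and all large $N$, we have $\mathrm{Fluc}\ge c\,\mathcal V/K^3$, where $c$ does not depend on $K$.

### 3.1 Discussion and Related Works

**Schedule optimization.** Chen et al. (2026) is the closest work. Their fluctuation is at least of order $\sum_t\rho_t\kappa_t$, so Proposition 3.2 applies to their oracle rule. Wang et al. (2026), Li et al. (2026) and Bordelon and Mori (2026) optimize batch sizes or stepsizes with fresh samples, where no cancellation between steps is available. Yan et al. (2025) measure the value of repeated epochs under random reshuffling.

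**Sample orders.** For constant stepsizes on quadratics, Safran and Shamir (2020) prove lower bounds with terms $1/(NK^2)$ for a single shuffle and $1/(NK^3)$ for reshuffling. Rajput et al. (2022) improve the power of $K$ by reversing alternate epochs, and obtain exponential convergence in one dimension with data-dependent orders. De Sa et al. (2026) show that a single shuffle gains a factor $\sqrt2$ over independent sampling for isotropic Gaussian data. These works measure optimization error, whereas we measure the distance to early-stopped GD. We know of no earlier result that identifies the optimal dependence of this distance on the budget.

**Borrowed tools.** Root-exponential rates are classical in rational approximation (Newman, 1964; Stahl, 2003) and in Hardy-space quadrature (Andersson, 1980). Our lower bound adapts the Blaschke-product method of Newman and Andersson. The $e^{c\sqrt s}$ spacing in (1) is the tapered clustering of Trefethen et al. (2021), which Herremans et al. (2023) analyze through the trapezoidal rule. The double-exponential endpoint follows Takahasi and Mori (1974). Our linearization uses leave-one-out stability in the manner of Hardt et al. (2016) and Lei and Ying (2020). What is new here is the reduction of batch design to quadrature, and the resulting sharp law for SGD.

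### 3.2 Tapered batch allocation

**Corollary 3.1 (Passes, risk and constant batches).**

1. As $\eta\to0$ with $\eta\ge N^{-c}$, the least budget for which an admissible design has $\mathrm{Fluc}\le\eta\mathcal V$ is
$$K=\Big(\frac{a}{4\pi^2}+o(1)\Big)\log^2\frac1\eta .$$
2. In the setting of Theorem 3.2, tapered cyclic SGD satisfies
$$\mathbb ER_M(u_L)-\bar\sigma^2\le\big(1+CK^2e^{-2\pi\sqrt{K/a}}\big)\,\mathrm{Ex}.$$
3. Let $B$ and $L=nN/B$ be integers. If the stepsizes
$$\gamma_t=A\big[\varrho\big(n-(t-1)B/N\big)-\varrho\big(n-tB/N\big)\big]$$
satisfy Assumption 2, then Theorem 3.2 holds for cyclic SGD with constant batch size $B$.

**Interpretation.** The weight $\gamma_t/B_t$ of a single use follows $\varrho'$. It warms up double-exponentially and then decays roughly as $e^{2\pi\sqrt{as}}$, where $s$ is the number of passes left. Near the end, $\varrho^{-1}(r)$ is asymptotically proportional to $r^{1/(2a)}$, which gives $B_t\propto\gamma_tr_t^{1/(2a)-1}$. This is the power-law form of the square-root rule of Chen et al., which survives as the final segment of the schedule.

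### 3.3 Proof sketch

To first order, the label noise of sample $i$ enters spectral direction $\mu$ with coefficient $\sum_tw_{t,i}p_t(\mu)$. With $x=A\mu$, the coefficients for SGD and GD are approximately
$$\sum_{t:\,i\in I_t}w_{t,i}\,e^{-xr_t}\qquad\text{and}\qquad\frac AN\int_0^1e^{-xr}\,dr .$$
Each sample therefore carries a quadrature rule whose nodes are the times at which it is used. The fluctuation is the total squared error of these rules, weighted by the spectrum.

For the lower bound, we test each rule on a rational function that vanishes at its nodes. For the upper bound, a cyclic order gives every sample a shifted trapezoidal rule in the variable $s$, and the batch sizes implement the substitution $r=\varrho(s)$. Rotating a contour bounds the error averaged over shifts.

## 4 Conclusion

Designing the overlaps between batches changes the return on $K$ passes from $1/K$ to $\exp(-2\pi\sqrt{K/a}+O(\log K))$, and no admissible design does better. A fixed cyclic order attains this rate, while reshuffling prevents it. The polynomial prefactor and the behavior for $K\gg\log^2N$ remain open.

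---

# Supplementary Material

## A Appendix Preliminaries

### A.1 Notation

We work on the event of Lemma G.1, in an eigenbasis $(e_j)$ of $\Sigma$. Except in Appendix F, we condition on the design, so that it is deterministic. We assume $W\le c_0$ and $K\le\log^2N$. No hidden constant depends on $c_0$ or $c_1$ once these are small enough.

Write $\alpha=1/a$, $x_j=A\mu_j$ and $P=p_0(\Sigma)$. For $0\le\mu\le\mu_1$ and $x=A\mu$, telescoping gives
$$\mu\sum_t\gamma_tp_t(\mu)=1-p_0(\mu)\le1,\qquad 0\le e^{-xr_t}-p_t(\mu)\le x^2/A.\tag{2}$$
Since $\mu_j\asymp j^{-a}$, splitting the sum at $j=(1+v)^\alpha$ gives
$$\sum_j\mu_j^ke^{-v\mu_j}\lesssim(1+v)^{\alpha-k}\qquad(k=1,2,\ v\ge0).\tag{3}$$

Define $f_i(\mu)=\sum_tw_{t,i}p_t(\mu)$ and its average $\bar f(\mu)=N^{-1}\sum_t\gamma_tp_t(\mu)$. For $J\subseteq[N]$, put
$$V_j=\mu_j\sum_if_i(\mu_j)^2,\qquad V=\sum_j\mu_jV_j,\qquad Q_J=\sum_{i\in J}\sum_j\mu_j^2\big(f_i(\mu_j)-\bar f(\mu_j)\big)^2 .$$
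Expanding the square shows that $Q=Q_{[N]}=V-V_{\rm GD}$, where
$$V_{\rm GD}=\frac1N\sum_j(1-p_0(\mu_j))^2\asymp\mathcal V .$$

### A.2 Signal and noise

Let $\xi_i=y_i-z_i^\top u^*$. Given $w^*$, the Gaussian variable $\langle\mathbf x,w^*-S^\top u^*\rangle$ is uncorrelated with $z$. Hence, given $w^*$, the $\xi_i$ are independent, centered and independent of the covariates $z_1,\dots,z_N$. Also $\mathbb E\xi_i^2=\bar\sigma^2$.

Put $G_t=\sum_iw_{t,i}z_iz_i^\top$ and $\Phi_t=(I-G_t)\cdots(I-G_1)$. Unrolling the recursion gives
$$u_L-u^*=-\Phi_Lu^*+\sum_i\xi_iU_i,\qquad U_i=\sum_tw_{t,i}(I-G_L)\cdots(I-G_{t+1})z_i .\tag{4}$$

### A.3 Truncation

Since $\operatorname{tr}\Sigma\lesssim1$, we have $\mathbb Ee^{c\|z\|^2}\le2$. Choose $\tau=C\log N$ so that $\mathbb P(\|z\|^2>\tau)\le N^{-40}$, and let $\mathcal E=\{\max_i\|z_i\|^2\le\tau\}$. Take $c_0$ small enough that $\gamma_t\tau\le1/2$.

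We first bound the contribution of $\mathcal E^c$. We have $\|G_t\|\le\frac12+\sum_iw_{t,i}(\|z_i\|^2-\tau)_+$. Thus every matrix product in (4) has norm at most
$$T=\exp\Big(c_0\sum_i(\|z_i\|^2-\tau)_+\Big).$$
For small $c_0$, Cauchy–Schwarz gives $\mathbb ET^8\le(1+CN^{-20})^N\le2$. Given the covariates, (4) and Lemma G.1(iii) bound the mean of $\|u_L-u^*\|_\Sigma^2$ by $CT^2(1+\sum_i\|z_i\|^2)$. Hölder's inequality then gives
$$\mathbb E\big[\|u_L-u^*\|_\Sigma^2;\ \mathcal E^c\big]\le N^{-10}.$$
The same holds for GD.

Conditional on $\mathcal E$, the $z_i$ are i.i.d., and their law is invariant under coordinate sign changes. Their covariance is therefore diagonal, with entries $\mu_j(1+O(N^{-20}))$. Replacing $\Sigma$ by this covariance changes each $p_t(\mu_j)$ by $O(N^{-19})$. It changes $Q_J$, $V$ and $\mathbb E\|Pu^*\|_\Sigma^2$ by $O(N^{-10})$.

These errors are negligible because $\mathcal V\ge1/N$. In Appendices B and C we therefore condition on $\mathcal E$ and write $\Sigma$ for the conditional covariance. Then $0\preceq G_t\preceq I/2$. The conditional density of $z_i$ is at most twice the Gaussian density. So, with $Z_i=z_iz_i^\top-\Sigma$, Gaussian moment bounds give
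$$\mathbb E\big[(1+\|z_i\|^2)\|Z_ie_j\|^2\big]\lesssim\mu_j,\qquad\mathbb E\big[z_{ij}^2\|F^\top z_i\|^2\big]\lesssim\mu_j\|\Sigma^{1/2}F\|_{\rm F}^2\tag{5}$$
for every deterministic matrix $F$.

## B Assembling the proofs of the main results

**Proof of Proposition 3.1.** Apply Lemmas C.2 and C.3 to the design and to GD. Since $W\le(A/N)\log^3N$ and $V\ge V_{\rm GD}\asymp\mathcal V$, they give
$$u_L-u^*=-Pu^*+\sum_i\xi_if_i(\Sigma)z_i+O\big(N^{-c}\sqrt V\big),$$
$$\theta_L-u^*=-Pu^*+\sum_i\xi_i\bar f(\Sigma)z_i+O\big(N^{-c}\sqrt{V_{\rm GD}}\big),$$
with errors measured in the norm $(\mathbb E\|\cdot\|_\Sigma^2)^{1/2}$. The main terms have squared norms $\mathbb E\|Pu^*\|_\Sigma^2+\bar\sigma^2V$ and $\mathbb E\|Pu^*\|_\Sigma^2+\bar\sigma^2V_{\rm GD}$. Their difference has squared norm $\bar\sigma^2Q$. All three claims follow from $R_M(u)-R_M(u^*)=\|u-u^*\|_\Sigma^2$. ∎

**Proof of Theorem 3.1.** By (4), the fluctuation is at least a constant times $\sum_{i\in J}\mathbb E\|U_i-U_i^{\rm GD}\|_\Sigma^2$, for any $J\subseteq[N]$. Lemma C.2, applied to both procedures, gives
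$$\mathrm{Fluc}\ge cQ_J-C\Big(\frac AN+\max_{i\in J}W_i\Big)V-N^{-9}.\tag{6}$$

If $Q\ge V_{\rm GD}$, take $J=[N]$. Then $V\le2Q$ and $A/N\le W\le c_0$. For small $c_0$ we obtain $\mathrm{Fluc}\gtrsim Q\gtrsim\mathcal V$.

Otherwise $V\lesssim\mathcal V$. Take $J=\{i:W_i\le(K+1)A/N\}$. Lemma D.2 and (6) give
$$\mathrm{Fluc}\ge\big(ce^{-2\pi\sqrt{K/a}}-N^{-c}\big)\mathcal V .$$
The error is absorbed for small $c_1$, because $e^{-2\pi\sqrt{K/a}}\ge N^{-2\pi\sqrt{c_1}}$. For a random design, average this bound. ∎

**Proof of Theorem 3.2.** Lemma E.3 proves admissibility, verifies the load condition of Proposition 3.1, and bounds $Q$. Apply that proposition and absorb $N^{-c}$ as above. ∎

**Proof of Corollary 3.1.** Part 1 follows by solving the bounds of the two theorems for $K$. Part 2 follows from Proposition 3.1 and Lemma E.3. In part 3 we have $r_t=\varrho(n-tB/N)$, so (1) gives $B_t=B$. ∎

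## C Linearization under Arbitrary Data Reuse

Fix $j$, and abbreviate $p_t=p_t(\mu_j)$ and $f_i=f_i(\mu_j)$. Define the backward recursion
$$v_L=e_j,\qquad v_{t-1}=(I-G_t)v_t,\qquad d_t=v_t-p_te_j .$$
Then $v_0=\Phi_L^\top e_j$ and $e_j^\top U_i=\sum_tw_{t,i}z_i^\top v_t$. Put
$$D=\sum_td_t^\top G_td_t,\qquad\ell_i=\sum_tw_{t,i}|z_i^\top v_t|,\qquad\tilde\ell_i=\sum_tw_{t,i}|z_i^\top d_t| .$$
The triangle inequality and Cauchy–Schwarz give
$$\ell_i\le|z_{ij}|f_i+\tilde\ell_i,\qquad\sum_{i\in J}\tilde\ell_i^2\le D\max_{i\in J}W_i.\tag{7}$$

A superscript $(i)$ means that $z_i$ is replaced by zero. Subtracting the two recursions gives
$$v_{t-1}-v_{t-1}^{(i)}=(I-G_t^{(i)})(v_t-v_t^{(i)})-w_{t,i}(z_i^\top v_t)z_i .\tag{8}$$
Each $I-G_t^{(i)}$ is a contraction, so
$$\max_t\|v_t-v_t^{(i)}\|\le\|z_i\|\,\ell_i.\tag{9}$$

**Lemma C.1 (Energy bound).** $\mathbb E\|d_0\|^2+\mathbb ED+\sum_i\mathbb E\ell_i^2\lesssim V_j\le W$.

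*Proof.* Let $\Xi_t=G_t-\gamma_t\Sigma=\sum_iw_{t,i}Z_i$. Then $d_L=0$ and $d_{t-1}=d_t-G_td_t-p_t\Xi_te_j$. Expand the squared norm, use $2G_t^2\preceq G_t$, and sum over $t$:
$$\|d_0\|^2+D\le-2\sum_tp_td_t^\top\Xi_te_j+2\sum_tp_t^2\|\Xi_te_j\|^2 .$$
By independence and (5), the last sum has mean at most $C\mu_j\sum_{t,i}w_{t,i}^2p_t^2\le CV_j$.

The vector $v_t^{(i)}-p_te_j$ is independent of the centered matrix $Z_i$. Hence (9) and (5) give
$$|\mathbb E\,d_t^\top Z_ie_j|=|\mathbb E(v_t-v_t^{(i)})^\top Z_ie_j|\lesssim(\mu_j\mathbb E\ell_i^2)^{1/2}.\tag{10}$$
Multiply by $w_{t,i}p_t$, sum over $t$ and $i$, and apply Cauchy–Schwarz:
$$\mathbb E\|d_0\|^2+\mathbb ED\lesssim V_j+\Big(V_j\sum_i\mathbb E\ell_i^2\Big)^{1/2}.$$
By (7), $\sum_i\mathbb E\ell_i^2\le2V_j+2W\,\mathbb ED$. Since $W\le1$, solving these two inequalities proves the first bound. Finally, Cauchy–Schwarz and (2) give $V_j\le W\mu_j\sum_t\gamma_tp_t^2\le W$. ∎

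**Lemma C.2 (Noise term).** For every $J\subseteq[N]$,
$$\sum_{i\in J}\mathbb E\|U_i-f_i(\Sigma)z_i\|_\Sigma^2\lesssim V\max_{i\in J}W_i .$$

*Proof.* The $j$th coordinate of $U_i-f_i(\Sigma)z_i$ has absolute value at most $\tilde\ell_i$. Apply (7) and Lemma C.1, multiply by $\mu_j$, and sum over $j$. ∎

**Lemma C.3 (Signal term).**
$$\mathbb E\|(\Phi_L-P)u^*\|_\Sigma^2\lesssim\big(\tau W+A^{(\alpha-1)/2}\big)V+WA^{\alpha-3/2}.$$

*Proof.* By Lemma G.1(iii), the left side is at most $C\sum_j\mu_j\mathbb E\|d_0\|^2$, where $d_0$ depends on $j$. We bound the mean and variance of $d_0$ separately. Write $q_t(\mu)=\prod_{s<t}(1-\gamma_s\mu)$.

*Mean.* By sign symmetry, $\mathbb Ed_0$ is a multiple of $e_j$. The recursion $d_{t-1}=(I-\gamma_t\Sigma)d_t-\Xi_tv_t$ gives
$$e_j^\top d_0=-\sum_{t,i}w_{t,i}\,q_t(\mu_j)\,e_j^\top Z_iv_t .$$
Since $\mathbb EZ_i=0$, the bound (10) also holds with $v_t$ in place of $d_t$. Cauchy–Schwarz and Lemma C.1 yield
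$$\|\mathbb Ed_0\|^2\lesssim V_j\,\mu_j\sum_i\Big(\sum_tw_{t,i}q_t(\mu_j)\Big)^2\le V_jW\mu_j\sum_t\gamma_tq_t(\mu_j)^2\le WV_j .$$

*Variance.* The Efron–Stein inequality gives $\mathbb E\|d_0-\mathbb Ed_0\|^2\le\sum_i\mathbb E\|v_0-v_0^{(i)}\|^2$. Unrolling (8) and writing $v_t=p_te_j+d_t$, we get
$$\|v_0-v_0^{(i)}\|\le\sum_tw_{t,i}p_t\,|z_{ij}|\,\|(\Phi_{t-1}^{(i)})^\top z_i\|+\sqrt\tau\,\tilde\ell_i .\tag{11}$$
By (7), the last term contributes $O(\tau WV_j)$ to the variance.

Apply Lemma C.1 and (9) to the first $t-1$ steps, in direction $e_k$. This gives $\mathbb E\|(\Phi_{t-1}^{(i)})^\top e_k\|^2\lesssim q_t(\mu_k)^2+\tau W$. Summing with weights $\mu_k$ and using (3),
$$\mathbb E\|\Sigma^{1/2}\Phi_{t-1}^{(i)}\|_{\rm F}^2\lesssim h_t^2:=\Big(1+\sum_{s<t}\gamma_s\Big)^{\alpha-1}+\tau W .$$
By (5) and Minkowski's inequality, the sum in (11) contributes at most $C\mu_j\sum_i(\sum_tw_{t,i}p_th_t)^2$.

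Call $t$ early if $\sum_{s<t}\gamma_s\le\sqrt A$. Then
$$h_t\le\mathbf 1\{t\text{ early}\}+A^{(\alpha-1)/4}+\sqrt{\tau W}.$$
The last two terms contribute $O\big((A^{(\alpha-1)/2}+\tau W)V_j\big)$. The early steps have total stepsize at most $2\sqrt A$ and satisfy $p_t^2\le e^{-A\mu_j}$. By Cauchy–Schwarz, they contribute $O(\mu_jW\sqrt A\,e^{-A\mu_j})$. Multiply by $\mu_j$, sum over $j$, and use (3). ∎

## D Lower Bound on the Overlap Functional

For a finite signed measure $\nu$ on $[0,\infty)$, write
$$\hat\nu(x)=\int e^{-xr}\,d\nu(r),\qquad\|\nu\|_\alpha^2=\int_0^\infty\hat\nu(x)^2x^{1-\alpha}\,dx .$$
Let $\mathrm{Leb}$ denote Lebesgue measure on $[0,1]$.

**Lemma D.1 (Quadrature lower bound).** Let $\nu=\sum_{k=1}^m\omega_k\delta_{t_k}-\mathrm{Leb}$, with $m\ge0$, real $\omega_k$ and $t_k>0$. Then $\|\nu\|_\alpha^2\gtrsim e^{-2\pi\sqrt{\alpha m}}$.

*Proof.* For $0<h\le1$, put
$$\mathcal B(\zeta)=\prod_{k=1}^m\frac{\zeta-t_k}{\zeta+t_k},\qquad F(\zeta)=\frac{\mathcal B(\zeta)^2}{(\zeta+h)^2}.$$
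The rational function $F$ has negative poles and vanishes at infinity. It is therefore the Laplace transform of an exponentially decaying function $\psi$.

On the right half-plane $|\mathcal B|\le1$, and $(\zeta+h)^{-2}$ is the transform of $xe^{-hx}$. Plancherel's theorem on the line $\operatorname{Re}\zeta=u>0$ gives
$$\int_0^\infty e^{-2ux}\psi(x)^2\,dx\le\int_0^\infty e^{-2ux}x^2e^{-2hx}\,dx .$$
Integrating against $u^{-\alpha}du$ on $(0,\infty)$ yields $\int_0^\infty\psi(x)^2x^{\alpha-1}dx\lesssim h^{-2-\alpha}$.

Since $F$ vanishes at every node,
$$\int_0^1F(r)\,dr=\Big|\int F\,d\nu\Big|=\Big|\int_0^\infty\psi\hat\nu\,dx\Big|\lesssim h^{-1-\alpha/2}\|\nu\|_\alpha .$$
As $F\ge0$ on $[0,1]$, it follows that
$$\int_{h/e}^h\mathcal B(r)^2\,\frac{dr}r\le C_1h^{-\alpha/2}\|\nu\|_\alpha .$$

Write $C_1\|\nu\|_\alpha=e^{-E}$. We may assume $E>0$. Take $h=e^{-l}$ for $l=0,1,\dots$. The measure $dr/r$ has mass one on $[h/e,h]$, so Jensen's inequality and $|\mathcal B|\le1$ give
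$$\int_{h/e}^h-\log\mathcal B(r)^2\,\frac{dr}r\ge\Big(E-\frac{\alpha l}2\Big)_+ .$$
Sum over $l$ and use $\int_0^\infty\log\big|\frac{r+t}{r-t}\big|\frac{dr}r=\frac{\pi^2}2$ for $t>0$. We obtain
$$\pi^2m\ge\sum_{l\ge0}\Big(E-\frac{\alpha l}2\Big)_+\ge\frac{E^2}\alpha .$$
Thus $E\le\pi\sqrt{\alpha m}$. ∎

**Lemma D.2 (Bound for designs).** Suppose $\sum_tB_t\le KN$, and let $J=\{i:W_i\le(K+1)A/N\}$. Then
$$Q_J\ge\big(ce^{-2\pi\sqrt{K/a}}-N^{-c}\big)\mathcal V .$$

*Proof.* Fix $i\in J$, and suppose it is used $m_i$ times. The measure $\nu_i=\frac NA\sum_tw_{t,i}\delta_{r_t}-\mathrm{Leb}$ has total variation at most $K+2$. By (2) and a Riemann-sum estimate for $\bar f$,
$$\frac NA\big(f_i-\bar f\big)(\mu_j)=\hat\nu_i(x_j)+O\big(K(1+x_j^2)/A\big).$$

Let $1\le X\le N^{\delta/3}$. Keep only the indices for which $v=j/A^\alpha$ lies in $[X^{-\alpha},X^\alpha]$. For these, Lemma G.1(ii) gives $x_j=v^{-a}(1+O(N^{-c}))$. On this interval, the function $v\mapsto v^{-2a}\hat\nu_i(v^{-a})^2$ and its derivative are $O(K^2X^4)$. Comparing the Riemann sum of mesh $A^{-\alpha}$ with its integral gives
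$$\frac{N^2}{A^\alpha}Q_{\{i\}}\ge\alpha\int_{1/X}^X\hat\nu_i(x)^2x^{1-\alpha}\,dx-CK^2X^5N^{-c}.\tag{12}$$

To remove the cutoff, move every atom of $\nu_i$ to the right by $h=X^{-1/2}$, and call the result $\nu_i'$. Then
$$\hat\nu_i'(x)=e^{-hx}\hat\nu_i(x)-(1-e^{-hx})\frac{1-e^{-x}}x .$$
In $L^2(x^{1-\alpha}dx)$, the last term has squared norm $O(h^\alpha)$. The part of the first term outside $[1/X,X]$ has squared norm $O(K^2/X)$. By Lemma D.1, the integral in (12) is therefore at least
$$ce^{-2\pi\sqrt{\alpha m_i}}-CK^2X^{-\alpha/2}.$$
Taking $X$ to be a sufficiently small power of $N$ makes both errors at most $N^{-c}$.

Markov's inequality gives $|J|\ge NK/(K+1)$, so the average of $m_i$ over $J$ is at most $K+1$. The function $m\mapsto e^{-2\pi\sqrt{\alpha m}}$ is convex and decreasing. Summing over $J$ and applying Jensen's inequality completes the proof. ∎

## E Upper Bound for Tapered Cyclic SGD

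For $s\ge0$, put $\chi(s)=\epsilon g(s)$ and $r(s)=1-e^{-\chi(s)}$. Then $\varrho=\Lambda r$, where $\Lambda=(1-e^{-Y})^{-1}\in[1,2]$. Since $g(s)\asymp e^{2\pi\sqrt{as}}$ for $s\ge1$,
$$\epsilon\asymp\sqrt n\,e^{-2\pi\sqrt{an}}\lesssim1.\tag{13}$$

**Lemma E.1 (Regularity of the profile).** On $(0,n]$,
$$\epsilon e^{-Y}s^{2a-1}\lesssim\varrho'(s)\lesssim\varrho(s)^{1-\alpha/2},\qquad|\varrho''(s)|\lesssim1 .$$

*Proof.* Differentiating and using $e^v-1\ge v$ gives $g'(s)\gtrsim s^{2a-1}$. Together with $\chi\le Y$, this proves the lower bound.

On $(0,1]$ we have $g\asymp s^{2a}$, $g'\lesssim s^{2a-1}$ and $|g''|\lesssim1$. On $[1,\infty)$ we have $g'+|g''|\lesssim g$. Hence $\chi'\lesssim\chi^{1-\alpha/2}+\chi$ and $|\chi''|\lesssim1+\chi$. Substitute these into $r'=\chi'e^{-\chi}$ and $r''=(\chi''-\chi'^2)e^{-\chi}$. ∎

Equip $\mathbb C^M$ with the norm $\|F\|_*^2=A^{-\alpha}\sum_jx_j^2|F_j|^2$. For $\beta\in(0,1]$, define the shifted trapezoidal sums
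$$T_j(\beta)=\sum_{k=0}^{n-1}\varrho'(k+\beta)\,e^{-x_j\varrho(k+\beta)} .$$

**Lemma E.2 (Error averaged over shifts).** For $\beta$ uniform on $(0,1]$,
$$\mathbb E_\beta\|T(\beta)-\mathbb E_\beta T\|_*^2\lesssim n^2e^{-2\pi\sqrt{n/a}} .$$

*Proof.* Let $\Psi(\zeta)=(\Lambda e^{-\Lambda x_j\zeta})_{j\le M}$. By (3),
$$\|\Psi(\zeta)\|_*\lesssim(\operatorname{Re}\zeta)^{\alpha/2-1}\qquad(\operatorname{Re}\zeta>0).\tag{14}$$

*Extending the sum.* The vector $T(\beta)$ consists of the first $n$ terms of
$$F(\beta)=\sum_{k\ge0}r'(k+\beta)\Psi(r(k+\beta)).$$
For $s\ge n$ we have $\chi(s)\ge Y$, so $r'\|\Psi(r)\|_*\lesssim\chi e^{-\chi}\lesssim e^{-Y/2}/\chi$. Moreover,
$$\sum_{k\ge n}\frac1{\chi(k)}\lesssim\frac1Y\sum_{k\ge n}e^{-2\pi\sqrt a(\sqrt k-\sqrt n)}\lesssim1 .$$
Thus $\|F-T\|_*\lesssim e^{-\pi\sqrt n}$, and it suffices to bound the variance of $F$.

*Fourier coefficients.* The inverse of $\chi$ is
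$$\varphi(\zeta)=\frac{4a}{\pi^2}\log^2(1+\omega),\qquad\omega=(\zeta/\epsilon)^{1/(4a)} .$$
By Parseval's identity, the variance of $F$ equals $2\sum_{m\ge1}\|\hat F(m)\|_*^2$, where
$$\hat F(m)=\int_0^1e^{2\pi\mathrm im\beta}F(\beta)\,d\beta=\int_0^\infty e^{2\pi\mathrm im\varphi(\zeta)}\,\Psi(1-e^{-\zeta})\,e^{-\zeta}\,d\zeta .$$
With principal branches, $\varphi$ is holomorphic in the right half-plane. In the first quadrant,
$$2\pi\operatorname{Im}\varphi=\frac{16a}\pi\log|1+\omega|\,\arg(1+\omega)\ge0 .$$
Each coordinate of the integrand is therefore at most $2e^{-\operatorname{Re}\zeta}$ in modulus there. By Cauchy's theorem, we may integrate along the ray $\zeta=te^{\mathrm i\vartheta}$, where $\vartheta=\pi/2-\eta$ and $\eta=1/(2\sqrt n)$.

*Decay on the ray.* Both $\log|1+\omega|$ and $\arg(1+\omega)$ are at least $c\min(|\omega|,1)$. For $|\omega|\ge1$ we also have $\log|1+\omega|\ge\log|\omega|$ and $\arg(1+\omega)\ge\vartheta/(4a)-1/|\omega|$. Hence, for $t\ge\epsilon$,
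$$2\pi\operatorname{Im}\varphi\ge\frac{\alpha\vartheta}\pi\log\frac t\epsilon-C\ge\Big(\frac\alpha2-\eta\Big)\log\frac t\epsilon-C .$$
Summing a geometric series gives
$$\Big(\sum_{m\ge1}|e^{2\pi\mathrm im\varphi}|^2\Big)^{1/2}=\big(e^{4\pi\operatorname{Im}\varphi}-1\big)^{-1/2}\lesssim\begin{cases}(t/\epsilon)^{-\alpha/4},&t\le\epsilon,\\(t/\epsilon)^{\eta-\alpha/2},&t\ge\epsilon.\end{cases}$$
Also $\operatorname{Re}(1-e^{-\zeta})\ge1-e^{-t\sin\eta}$, so (14) gives
$$\|\Psi(1-e^{-\zeta})e^{-\zeta}\|_*\lesssim(t\eta)^{\alpha/2-1}e^{-t\eta/4}.$$

By Minkowski's inequality,
$$\Big(\sum_{m\ge1}\|\hat F(m)\|_*^2\Big)^{1/2}\lesssim\eta^{\alpha/2-1}\epsilon^{\alpha/2}\Big(1+\epsilon^{-\eta}\int_0^\infty t^{\eta-1}e^{-t\eta/4}\,dt\Big).$$
The integral equals $(4/\eta)^\eta\,\Gamma(\eta)\lesssim1/\eta$, and (13) gives $\epsilon^{-\eta}\lesssim1$. The variance is therefore at most
$$C\eta^{\alpha-4}\epsilon^\alpha\asymp n^2e^{-2\pi\sqrt{n/a}} .\qquad∎$$

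**Lemma E.3 (Integer batches).** For $2\le K\le c_1\log^2N$, the design (1) satisfies $1\le B_t\le N$, $\sum_tB_t\le KN$ and $W\lesssim KA/N$. Moreover,
$$Q\lesssim\big(K^2e^{-2\pi\sqrt{K/a}}+N^{-c}\big)\mathcal V .$$

*Proof.* *Sizes and loads.* Put $s_t=\varrho^{-1}(r_t)$ and $b_t=N(s_{t-1}-s_t)$, so that $B_t=\lceil b_t\rceil$. By Lemma E.1,
$$\epsilon e^{-Y}(s_{t-1}-s_t)^{2a}\lesssim\gamma_t/A\le N^{-\delta}.$$
For small $c_1$ we have $\epsilon e^{-Y}\ge N^{-\delta/2}$. Thus $s_{t-1}-s_t\le N^{-c}$, and $1\le B_t\le N$.

Let $\hat s_t=N^{-1}\sum_{l>t}B_l$. Then $0\le\hat s_t-s_t\le L/N\le N^{-\delta}$. In particular $\hat s_0\le K$, so the budget holds and each sample is used at most $K$ times.

By the mean value theorem, there is $s_t^\circ\in(s_t,s_{t-1})$ with
$$\omega_t:=\frac{N\gamma_t}{AB_t}=\frac{b_t}{B_t}\varrho'(s_t^\circ)\lesssim r_{t-1}^{1-\alpha/2}\le1.\tag{15}$$
This proves the load bound.

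*Small eigenvalues.* Let $t(s)=t$ for $s\in(\hat s_t,\hat s_{t-1}]$. Relabel the samples so that the $m$th read from the end is sample $m$ modulo $N$. With $i=\lceil N\beta\rceil$,
$$\tilde T_j(\beta):=\frac NAf_i(\mu_j)=\sum_{k\ge0:\ k+\beta\le\hat s_0}\omega_{t(k+\beta)}\,p_{t(k+\beta)}(\mu_j),\qquad Q=\frac1N\sum_jx_j^2\operatorname{Var}_\beta\tilde T_j .$$
For $s\le n$ and $t=t(s)$, both $s_t$ and $s_t^\circ$ lie within $N^{-c}$ of $s$. Lemma E.1, (2) and (15) give
$$\big|\omega_tp_t(\mu_j)-\varrho'(s)e^{-x_j\varrho(s)}\big|\lesssim B_t^{-1}+(1+x_j^2)N^{-c}.$$
We have $\int_0^{\hat s_0}B_{t(s)}^{-2}\,ds\le L/N$. The remaining interval $(n,\hat s_0]$ has length at most $L/N$, and the summands there are $O(1)$. Cauchy–Schwarz over $k$ therefore yields
$$\mathbb E_\beta(\tilde T_j-T_j)^2\lesssim K^2(1+x_j^4)N^{-c}.$$
For $X\ge1$ we have $\sum_{x_j\le X}x_j^2\lesssim A^\alpha X^2$. By Lemma E.2, the indices with $x_j\le X$ contribute to $Q$ at most
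$$C\big(K^2e^{-2\pi\sqrt{K/a}}+K^2X^6N^{-c}\big)\mathcal V .$$

*Large eigenvalues.* Since $\gamma_t\mu_j\le1$, (15) gives
$$\omega_tp_t(\mu_j)\lesssim r_{t-1}^{1-\alpha/2}e^{-x_jr_{t-1}}\lesssim x_j^{\alpha/2-1}.$$
Each $f_i$ has at most $K$ terms. By Cauchy–Schwarz and (2),
$$\mu_j^2\sum_if_i(\mu_j)^2\le\frac{KA}N\mu_j^2\sum_t\gamma_t\omega_tp_t(\mu_j)^2\lesssim\frac KNx_j^{\alpha/2}.$$
The indices with $x_j>X$ satisfy $j\lesssim(A/X)^\alpha$, and $x_j^{\alpha/2}\asymp A^{\alpha/2}j^{-1/2}$. They contribute $O(KX^{-\alpha/2}\mathcal V)$ to $Q$. Taking $X$ to be a sufficiently small power of $N$ completes the proof. ∎

## F Independent Batches and Random Reshuffling

**Proof of Proposition 3.2.** By Lemma G.1(ii), each of $[1,2]$ and $[3,4]$ contains at least $cA^\alpha$ of the $x_j$. For these indices $p_t(\mu_j)\asymp1$.

*Part 1.* These indices give $\kappa_t\gtrsim\gamma_t^2A^{\alpha-2}$. Since $\rho_t\ge1/B_t-1/N\ge0$, Cauchy–Schwarz gives
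$$\sum_t\rho_t\kappa_t\gtrsim A^{\alpha-2}\Big(\frac{A^2}{KN}-\frac AN\Big)\gtrsim\frac{\mathcal V}K .$$

*Part 2.* Let $\mathcal T_k$ be the steps of epoch $k$, and put $h_t=(\mu_jp_t(\mu_j))_{j\le M}$. Pairs of steps in different epochs contribute zero to $\mathbb EQ$. Within an epoch the batches are disjoint, and their sizes sum to $N$. By Cauchy–Schwarz,
$$\mathbb EQ=\sum_k\Big(\sum_{t\in\mathcal T_k}\frac{\kappa_{t,t}}{B_t}-\frac1N\sum_{s,t\in\mathcal T_k}\kappa_{s,t}\Big)\ge\frac1N\sum_k\sum_{s,t\in\mathcal T_k}\gamma_s\gamma_t\big(\|h_s\|\|h_t\|-\langle h_s,h_t\rangle\big).$$
The last bracket is nonnegative and superadditive over disjoint blocks of coordinates.

Choose $cA^\alpha$ disjoint pairs $(j,j')$ with $x_j\in[1,2]$ and $x_{j'}\in[3,4]$. Restricted to such a pair, $h_t$ has length of order $1/A$. The logarithm of its slope is bounded, and changes by at least $|r_s-r_t|$ between steps $s$ and $t$. Each pair therefore contributes at least $cA^{-2}(r_s-r_t)^2$ to the bracket.

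Let $l_k=A^{-1}\sum_{t\in\mathcal T_k}\gamma_t$, so that $\sum_kl_k=1$. Comparing the double sums with integrals gives
$$\mathbb EQ\gtrsim\mathcal V\Big(\sum_kl_k^4-\frac CA\Big)\gtrsim\frac{\mathcal V}{K^3}.$$
For fixed $K$ we have $W\le Kc_0/\log N\to0$. Averaging (6) with $J=[N]$ over the design gives $\mathrm{Fluc}\ge c\,\mathbb EQ-o(\mathcal V)$. ∎

## G Auxiliary Lemma on the Sketch

We use three published facts.

- With probability $1-e^{-\Omega(M)}$, we have $\mu_j\asymp j^{-a}$ for all $j\le M$ (Lin et al., 2024; restated in Appendix K.2 of Chen et al., 2026).
- The singular values of an $M\times k$ standard Gaussian matrix, $k\le M$, lie within $\sqrt k+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- If $G$ is standard Gaussian with $M$ rows and $F$ is fixed, then $\|GF\|\le(\sqrt M+t)\|F\|+\|F\|_{\rm F}$ with probability at least $1-e^{-t^2/2}$ (Gordon, 1985, with Gaussian concentration).

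**Lemma G.1.** With probability at least $1-\exp(-N^c)$ over $S$:

(i) $\mu_j\asymp j^{-a}$ for $j\le M$;

(ii) $\mu_j=j^{-a}(1+O(N^{-c}))$ for $j\le N^{\delta/3}A^\alpha$;

(iii) $\mathbb E[u^*u^{*\top}]\preceq CI$.

*Proof.* Part (i) is the first fact. For $k\le M/16$, split the coordinates after index $k$, so that $\Sigma=S_1H_1S_1^\top+\Sigma_2$ with $\Sigma_2=S_2H_2S_2^\top$. By the other two facts, with probability at least $1-3e^{-k/2}$, the singular values of $S_1$ lie within $2\sqrt{k/M}$ of $1$, and $\|\Sigma_2\|\lesssim k^{-a}$.

For (ii), take $k=\lceil N^{-\delta/3}M\rceil\ge N^{2\delta/3}A^\alpha$. For $j\le k$, Weyl's inequality gives
$$\mu_j=j^{-a}\big(1+O(N^{-\delta/6})\big)+O(k^{-a}).$$
In the stated range, $j/k\le N^{-\delta/3}$.

For (iii), the condition $b\ge a$ gives $\mathbb E[w^*w^{*\top}]\preceq CI$. It therefore suffices to show $\|\Sigma^{-1}SH\|\lesssim1$. Take $k=\lfloor M/16\rfloor$. By (i), $\|\Sigma^{-1}\|\lesssim M^a$, so $\Sigma^{-1}S_1H_1S_1^\top=I-\Sigma^{-1}\Sigma_2$ has bounded norm. The singular values of $S_1$ are at least $1/2$, so $\|\Sigma^{-1}S_1H_1\|\lesssim1$. Finally,
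$$\|\Sigma^{-1}S_2H_2\|\le\|\Sigma^{-1}\|\,\|\Sigma_2\|^{1/2}\|H_2\|^{1/2}\lesssim1 .\qquad∎$$

## H Limitations

The two bounds differ by a factor $K^2$ and are proved only for $K\le c_1\log^2N$. The lower bound assumes the load condition and an exact power-law spectrum. It does not cover data-dependent orders, momentum or stored gradients. The upper bound assumes $b\ge a$.

The fluctuation is measured against the variance of GD. Reducing it brings the risk closer to that of GD, but does not improve GD's own exponent in $N$. We have not optimized constants or run experiments, so we make no claim about the number of passes at which the tapered schedule becomes preferable in practice.
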